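\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\Rel}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\tw}{\tilde{w}}
\newcommand{\tn}{\tilde{\nabla}}

\begin{document}

\title{Proving convergence of SGD with error-feedback by balancing average powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error-feedback lets distributed stochastic gradient descent (SGD) work with coarsely quantized messages. Adikari and Draper gave a bound on the minimum gradient norm of such a system when the quantizer is constrained only in mean squared error. The usual route to bounds of this kind is a one-step recursion that contains a free parameter, which is tuned afterwards. In this paper we give a shorter proof. We regard the whole run as one signal and apply the Cauchy--Schwarz inequality once. This produces a quadratic inequality for the root-mean-square gradient that has no auxiliary parameter. The theorem of Adikari and Draper follows with its exact constants, and the argument avoids a noise term that is lost in their derivation. The same inequality shows, with no tuning, that the leading constant of uncompressed SGD is preserved.
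\end{abstract}

\section{Introduction}
When a model is trained on many workers, each worker must repeatedly transmit a vector as long as the model itself. Quantizing these vectors saves bandwidth but introduces errors. Error-feedback~\cite{seide} keeps the errors from piling up by including each one in the next message. The question for the analysis is how much convergence is then lost.

Adikari and Draper~\cite[Theorem~1]{ad} address this question for smooth, possibly non-convex objectives and for quantizers whose mean squared error is at most $D$, a class that includes rate-distortion codes. Their bound is the sum of an SGD-like term of order $1/\sqrt{T}$ and a distortion term of order $D/T$, where $T$ is the number of iterations. A parameter $\xi$ trades one term against the other.

In this paper we derive that bound from two facts about average power. The gradient noise is orthogonal to the past. Quantization changes the gradient by a signal whose root-mean-square (RMS) value is at most $L\eta\sqrt{D}$, where $L$ is the smoothness constant and $\eta$ is the step size.

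\subsection{Related work}
The standard tool for error-feedback is a corrected sequence of iterates from which the stored error has been subtracted. It descends from perturbed iterate analysis~\cite{mania} and was applied to compression in~\cite{scj}. We use this sequence too, together with the summed smoothness bound familiar from uncompressed SGD~\cite{gl}.

The closest earlier argument, and the simplest one we know, is that of Karimireddy, Rebjock, Stich and Jaggi~\cite[proof of Theorem~II]{krsj}. The authors bound the expected progress of the corrected sequence in one iteration. They split a cross term by Young's inequality with a parameter $\rho$, sum the resulting recursion, and remark that letting $\rho\to0$ as $T$ grows recovers the asymptotics of SGD. Their setting is a single worker with stochastic gradients of bounded second moment, but their argument can be adapted, with $\rho=1/\xi$, to prove the theorem considered here. The method is developed further in~\cite{sk}.

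Multi-worker bounds appear in~\cite{zheng} and~\cite{tang}, where a quarter and a half of the descent term, respectively, are given up to absorb the error. A constant bound on the error is already assumed in~\cite{tang}, and compressors that guarantee one are studied in~\cite{sahu}. The proof in~\cite{ad} follows the pattern of~\cite{krsj}. To match the constant of SGD it then makes $\xi$ depend on $T$ and expands the bound in a series.

The other devices we use are also known. Solving an inequality of the form $x\le a+b\sqrt{x}$ in place of tuning a parameter is common in online learning, e.g.,~\cite{acg}. Norms taken over a whole run appear, e.g., in~\cite[App.~D.4]{marc}.

\subsection{Contributions}
First, we prove~\cite[Theorem~1]{ad} through a single three-step chain, \eqref{eqn:chain} below. Table~\ref{tbl:compare} lists the steps that this removes. The parameter $\xi$ takes no part in the analysis of the system. It enters only at the end, through the arithmetic--geometric mean inequality for two numbers, to weaken our bound to the form stated in~\cite{ad}. The proof streamlines the corrected-sequence method rather than replacing it. The saving is large relative to~\cite{ad} and more modest relative to~\cite{krsj}.

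Second, we recover the leading constant of SGD at the step size of SGD itself, with no parameter to tune. An example shows that the coefficient of $\sqrt{D}$ in this result is asymptotically the best possible.

Third, we locate a dropped term in the proof in~\cite{ad}, and we show by example that three conditions left implicit there cannot be omitted.

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Steps used by the three arguments.}
\label{tbl:compare}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Step} & \cite{ad} & \cite{krsj} & \textbf{This paper}\\ \hline\hline
Corrected sequence and smoothness bound & Yes & Yes & Yes\\ \hline
One-step recursion in expectation & Yes & Yes & No\\ \hline
Young's inequality with a parameter in each iteration & Yes & Yes & No (one Cauchy--Schwarz)\\ \hline
Parameter tuned with $T$ to match the constant of SGD & Yes & Yes & No\\ \hline
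Modified step size and series expansion to match it & Yes & No & No\\ \hline
\end{tabular}
\end{table}

\subsection{Outline}
Sec.~\ref{secn:model} describes the system and the assumptions. Sec.~\ref{secn:conv} states the results, and Sec.~\ref{secn:concl} concludes. App.~\ref{secn:reason} explains why the assumptions are worded as they are. App.~\ref{secn:proofs} contains the proofs and does not depend on App.~\ref{secn:reason}.

\subsection{Notation}
We write $\ip{\cdot}{\cdot}$ and $\nrm{\cdot}$ for the Euclidean inner product and norm, and $[n]$ for $\{1,\dots,n\}$. A \emph{signal} is a sequence $U=(U_0,\dots,U_{T-1})$ of square-integrable random vectors. Signals have the inner product and norm
\[
\ip{U}{V}_T=\frac1T\sum_{t=0}^{T-1}\EV\ip{U_t}{V_t},
\qquad \nrm{U}_T=\sqrt{\ip{U}{U}_T}.
\]
Thus $\nrm{U}_T^2$ is the average power of $U$, and $\nrm{U}_T$ is its RMS value.

\section{System model}\label{secn:model}
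We study the system of~\cite[Sec.~V]{ad}. A master and $n$ workers minimize $f:\Rel^d\to\Rel$, starting from a fixed point $w_0$ and using a constant step size $\eta>0$.

\subsection{Worker-side operations}
In iteration $t\in\{0,\dots,T-1\}$ worker $i\in[n]$ draws a stochastic gradient $g_t^i$ at $w_t$ and adds its stored error to form $r_t^i$. It transmits a compressed version $\tilde r_t^i$ and stores the difference:
\begin{equation}\label{eqn:worker}
r_t^i=g_t^i+e_{t-1}^i,\qquad e_t^i=r_t^i-\tilde r_t^i,\qquad e_{-1}^i=0.
\end{equation}
The rule that produces $\tilde r_t^i$ may be biased or randomized, and may have memory. In particular it may contain a predictor.

\subsection{Master-side operations}
The master sets $w_{t+1}=w_t-\frac{\eta}{n}\sum_{i\in[n]}\tilde r_t^i$. A symbol without a worker index denotes the average over workers. By \eqref{eqn:worker},
\begin{equation}\label{eqn:update}
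w_{t+1}=w_t-\eta\,(g_t+e_{t-1}-e_t).
\end{equation}

\subsection{Assumptions}
Let $\nabla_t=\nabla f(w_t)$, and let $z_t^i=g_t^i-\nabla_t$ be the gradient noise. We assume the following throughout.
\begin{enumerate}
\item[(A1)] $f$ is differentiable, $\nabla f$ is $L$-Lipschitz, and $f\ge f^*$.
\item[(A2)] Each $z_t^i$ has mean zero given the history before iteration $t$. Moreover, $\EV\nrm{z_t^i}^2\le\sigma^2$, and $\EV\ip{z_t^i}{z_t^j}=0$ for $i\ne j$.
\item[(A3)] $\EV\nrm{e_t^i}^2\le D$ for all $i$ and $t$.
\end{enumerate}
Assumption (A2) is the usual model in which each worker draws a fresh, independent minibatch. Since the noises are uncorrelated and $\nrm{\cdot}^2$ is convex, the averages satisfy
\begin{equation}\label{eqn:avg}
\EV\nrm{z_t}^2\le\sigma^2/n,\qquad \EV\nrm{e_t}^2\le D.
\end{equation}
Since $\nabla f$ grows at most linearly, induction on \eqref{eqn:update} shows that all iterates and gradients are square-integrable.

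\section{Convergence analysis}\label{secn:conv}
Let $\Delta=f(w_0)-f^*$, and let $G=\nrm{\nabla}_T$ be the RMS value of the true gradients along the run. The second assertion below is~\cite[Theorem~1]{ad}. Both results of this section are proved in App.~\ref{secn:proofs}.

\begin{theorem}\label{thrm:main}
For every $T\ge1$ and every $\eta>0$,
\begin{equation}\label{eqn:balance}
G^2\le\frac{\Delta}{\eta T}+\frac{L\eta}{2}\Big(G^2+\frac{\sigma^2}{n}\Big)+L\eta\sqrt{D}\,G .
\end{equation}
In particular, if $\xi>\frac12$, $c=1-\frac1{2\xi}$ and $\eta=\frac{c}{L\sqrt T}$, then
\begin{equation}\label{eqn:main}
\EV\Big[\min_{0\le t<T}\nrm{\nabla f(w_t)}^2\Big]\le G^2
\le\frac{\frac{2L}{c^2}\Delta+\frac{\sigma^2}{n}}{2\sqrt T-1}+\frac{c\,\xi D}{2T-\sqrt T}.
\end{equation}
\end{theorem}

The condition $\xi>\frac12$ says exactly that the step size is positive. Without compression, i.e., for $D=0$, the choice $\eta=1/(L\sqrt T)$ in \eqref{eqn:balance} gives the usual SGD bound
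\[
G^2\le S^2,\qquad\text{where}\quad S=\sqrt{\frac{2L\Delta+\sigma^2/n}{2\sqrt T-1}}.
\]
The first term of the bound \eqref{eqn:main} differs from $S^2$ through the factor $1/c^2$, which is why~\cite{ad} lets $\xi$ grow with $T$. Using \eqref{eqn:balance} directly makes this unnecessary.

\begin{corollary}\label{colly:rms}
If $\eta=1/(L\sqrt T)$, then
\begin{equation}\label{eqn:rms}
G\le S+\frac{2\sqrt D}{2\sqrt T-1}.
\end{equation}
\end{corollary}

Squaring gives $G^2\le S^2+\mathcal{O}(T^{-3/4})$. The leading term and the order of the remainder are those of~\cite[Corollary~1]{ad}.

The last term of \eqref{eqn:rms} cannot be reduced by a constant factor. Take $d=n=1$, $f(w)=Lw^2/2$, $\sigma=0$ and $w_0=\eta\sqrt D$. Let the quantizer leave the error $e_t=\pm\sqrt D$ whose sign agrees with that of $w_t-\eta r_t$. Then $w_{t+1}=(w_t-\eta r_t)+\eta e_t$ has magnitude at least $\eta\sqrt D$. Hence $|\nabla_t|\ge\sqrt{D/T}$ for every $t$, while the right side of \eqref{eqn:rms} equals $(1+o(1))\sqrt{D/T}$.

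\section{Conclusions and future work}\label{secn:concl}
We have obtained the convergence of SGD with error-feedback from one quadratic inequality for the RMS gradient. That inequality implies the bound of~\cite{ad} for every admissible $\xi$, and it yields the constant of uncompressed SGD without tuning.

The proof uses (A3) only through the average of $\EV\nrm{e_{t-1}}^2$ over the run. Distortion may therefore be shared unevenly among workers and iterations, as in the total-error view of~\cite{sahu}. A natural next question is how best to share it for the predictive coders of~\cite{ad} under a fixed total rate.

\appendices

\section{Reasoning for the wording of the assumptions}\label{secn:reason}
The statement in~\cite{ad} allows any $\xi>0$, does not mention correlation between workers, and writes unbiasedness as $\EV[g_t^i\mid w_t]=\nabla_t$. We have spelled out the customary reading of each point. In this section we show that \eqref{eqn:main} fails if any one of the three is dropped, so nothing has been given up to shorten the proof. The last two examples use $f(w)=\nrm{w}^2/2$, $L=1$, $T=400$ and $\xi=1$, so that $c=1/2$ and $\eta=1/40$.

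\subsection{Positive step size}
For $\xi=\frac12$ the bound \eqref{eqn:main} is undefined. For $0<\xi<\frac12$ we have $c<0$, and the right side is negative once $D$, which is only an upper bound, is taken large enough.

\subsection{Uncorrelated workers}
Take $d=2$, $n=3$, $D=0$ and $\nrm{w_0}=1$. Give all workers the same noise, of length $\sigma=\sqrt{79}$, perpendicular to $w_t$ and with a fresh random sign. Since $(1-\eta)^2+79\eta^2=1$, every $\nabla_t$ has norm $1$. The right side of \eqref{eqn:main} is $7/9$.

\subsection{Unbiasedness given the history}
In~\cite[App.~B]{ad} Young's inequality is applied to the cross term, called $H_1$ there, before the noise is averaged out. This creates a term $\eta\sigma^2/(2\xi n)$ in each iteration, which is omitted when the terms are collected. Keeping it would add at least $\sigma^2/(2\xi n)$ to the final bound. Averaging the noise out first, as in~\cite{krsj} and in our proof, avoids the term. The following example shows that conditioning on $w_t$ alone is not enough.

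Take $d=3$, $n=1$ and $w_0=(0,0,2)$. Write $\tw_t=w_t-\eta e_{t-1}$. For $t\ge1$ this equals $w_{t-1}-\eta r_{t-1}$, so it is known before $r_{t-1}$ is quantized. Let $y_t$ be the projection of $\tw_t$ on the plane $P$ of the first two coordinates, and let $\delta_t=\min\{\frac12,\nrm{y_t}\}$. Draw $v_t$ uniformly from the unit vectors of $P$ that satisfy $\ip{y_t}{v_t}=\delta_t$. Choose the quantization error and the noise to be
\[
e_{t-1}=-\delta_tv_t/\eta,\qquad z_t=-2v_t .
\]
Then $e_{-1}=0$, and we may take $D=400$ and $\sigma=2$. The right side of \eqref{eqn:main} is $30/39$.

By construction $w_t=\tw_t-\delta_tv_t$ is perpendicular to $v_t$, so a reflection of $P$ maps $(w_t,v_t)$ to $(w_t,-v_t)$. The law of the process is invariant under all rotations and reflections of $P$. Applying a uniformly random one shows that the two pairs have the same law. Hence $\EV[g_t\mid w_t]=\nabla_t$.

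The update \eqref{eqn:update} reads $\tw_{t+1}=(1-\eta)w_t+(\delta_t+2\eta)v_t$. For $t\le10$, induction gives $\delta_t=t/20$ and $w_t=(0,0,2(1-\eta)^t)$, so $\nrm{w_t}\ge3/2$. For $t\ge10$ we have $\delta_t=\frac12$, because $\nrm{y_{t+1}}\ge\delta_t+2\eta$. For these $t$,
\[
\nrm{w_{t+1}}^2=\nrm{\tw_{t+1}}^2-\tfrac14=(1-\eta)^2\nrm{w_t}^2+2\eta+4\eta^2,
\]
which is at least $1$ whenever $\nrm{w_t}\ge1$. Therefore $\min_t\nrm{\nabla_t}^2\ge1>30/39$.

\section{Proofs of analytical results}\label{secn:proofs}
The only result we quote is the smoothness bound~\cite[Lemma~1.2.3]{nesterov}: if $\nabla f$ is $L$-Lipschitz, then $f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\nrm{y-x}^2$ for all $x,y\in\Rel^d$.

\subsection{Proof of Theorem~\ref{thrm:main}}
\begin{proof}
Let $\tw_t=w_t-\eta e_{t-1}$ and $\tn_t=\nabla f(\tw_t)$. By (A1) and \eqref{eqn:avg}, $\nrm{\tn-\nabla}_T\le L\eta\sqrt D$. By \eqref{eqn:update}, the path $\tw_t$ starts at $w_0$ and has steps $-\eta g_t$. Adding the smoothness bounds along this path gives
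\[
f^*\le f(\tw_T)\le f(w_0)-\eta\sum_{t=0}^{T-1}\ip{\tn_t}{g_t}+\frac{L\eta^2}{2}\sum_{t=0}^{T-1}\nrm{g_t}^2 .
\]
Both $\nabla_t$ and $\tn_t$ are determined by the history before iteration $t$. By (A2), the noise $z=g-\nabla$ is therefore orthogonal to the signals $\nabla$ and $\tn$. Taking the expectation and dividing by $\eta T$, then using orthogonality, and then using Cauchy--Schwarz on $\ip{\tn-\nabla}{\nabla}_T$, we get
\begin{equation}\label{eqn:chain}
\frac{\Delta}{\eta T}+\frac{L\eta}{2}\nrm{g}_T^2
\;\ge\;\ip{\tn}{g}_T
\;=\;\ip{\tn}{\nabla}_T
\;\ge\;G^2-L\eta\sqrt D\,G .
\end{equation}
Since $\nrm{g}_T^2=G^2+\nrm{z}_T^2\le G^2+\sigma^2/n$, this proves \eqref{eqn:balance}.

Now let $L\eta=c/\sqrt T$. By the arithmetic--geometric mean inequality, the last term of \eqref{eqn:balance} is at most $\frac{G^2}{2\xi}+\frac{c^2\xi D}{2T}$. Moving $\frac{G^2}{2\xi}=(1-c)G^2$ to the left and multiplying by $2\sqrt T/c$ gives
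\[
2\sqrt T\,G^2\le\frac{2L\Delta}{c^2}+G^2+\frac{\sigma^2}{n}+\frac{c\,\xi D}{\sqrt T}.
\]
This is the second inequality in \eqref{eqn:main}. The first holds because a minimum is at most an average.
\end{proof}

\subsection{Proof of Corollary~\ref{colly:rms}}
\begin{proof}
For $L\eta=1/\sqrt T$, inequality \eqref{eqn:balance} reads $G^2\le S^2+\frac{2\sqrt D}{2\sqrt T-1}\,G$. If $G\le S$ there is nothing to prove. Otherwise divide by $G$ and use $S^2/G\le S$.
\end{proof}

\end{document}
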